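# Tropical Balancing and the Stickiness of Fréchet Means in Phylogenetic Tree Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet means of phylogenetic trees under the Billera–Holmes–Vogtmann metric are sticky: for an open set of distributions, the sample mean is eventually an unresolved tree. Palm tree space, the space of tree metrics with the tropical metric, was proposed partly for this reason, but whether its means stick was left open. We show that no distribution with finite variance on palm tree space sticks, in the Wasserstein sense, to a closed set with empty interior. If the distribution also has a density and full support, then all means of a sample of size $m$ are binary with probability tending to one, and there are $\chi^2$ confidence regions with asymptotically exact coverage. If the density is positive, continuous and rapidly decaying, an unresolved sample mean has probability $O(1/m)$. When such a distribution has a unique mean, we prove a central limit theorem with a full-dimensional limit, and the order $1/m$ is attained whenever that mean is unresolved. The mechanism is the balancing condition of tropical geometry. Within the subspace of equidistant trees the opposite holds: means can stick to every ranked tree topology, including those with tied divergence times.

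**Keywords:** Balancing condition; central limit theorem; Fréchet mean; palm tree space; stickiness; tropical metric.

## 1 Introduction

A phylogenetic study often produces many trees on the same taxa, and one would like to average them and quantify the uncertainty of the average. The usual approach takes the Fréchet mean in the *BHV space* of Billera, Holmes and Vogtmann (2001). This mean can be *sticky* (Hotz et al., 2013): it may lie at an unresolved tree and remain unresolved under all small changes of the distribution. Large-sample means then do not fluctuate at all in the directions that would resolve the tree.

Monod, Lin, Yoshida and Kang (2018) cited stickiness as a main obstacle to classical inference on trees. They proposed *palm tree space*, in which a tree is its vector of leaf-to-leaf distances and trees are compared by the tropical metric. They left open the extent to which tropical means stick, and asked for inference based on a central limit theorem. A change of metric need not be expected to help. Palm tree space has the same open-book singularities as BHV space, and Hotz et al. (2013) suggested that stickiness is topological in origin.

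In this paper we determine the extent of tropical stickiness. On palm tree space, a closed set can be sticky only if it has interior points, exactly as in Euclidean space (Theorem 10). For a distribution with a density, full support and finite variance, the sample means are binary with probability tending to one, even when the population mean is the star tree (Theorem 9). For positive, continuous and rapidly decaying densities, an unresolved mean has probability $O(1/m)$ in samples of size $m$. This order is exact when the population mean is unique and unresolved (Theorem 13). For the same densities we prove a central limit theorem at a unique mean of any topology (Theorem 14).

Two facts are responsible. First, random pendant edge lengths break all ties in the tropical norm, so the Fréchet function is differentiable on the ambient space. Second, tree space is a tropical variety and is therefore *balanced*: a positive combination of the directions that resolve a vertex is tangent to the unresolved stratum. At a minimum, a differentiable function cannot increase to first order in any of these directions. The first fact fails for equidistant trees. There we find stickiness even at some binary trees, and we classify the sticky sets (Theorem 16).

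Section 2 gives definitions and reviews earlier work. Section 3 proves the results on stickiness in palm tree space, and Section 4 develops inference. Section 5 treats equidistant trees. Section 6 discusses implications and open questions.

## 2 Background and Motivation

### 2.1 Palm Tree Space

Fix $N\ge4$ leaves and put $n=\binom N2$. The letters $a,b$ denote pairs of leaves, which index the standard basis $e_a$ of $\mathbb R^n$. We identify $\mathbb R^n/\mathbb R\mathbf 1$ with $\mathbb T=\mathbf 1^\perp$. We write $|\cdot|$ for the Euclidean norm and $\pi_V$ for orthogonal projection onto a subspace $V$. The tropical norm and metric are
$$\|y\|=\max_a y_a-\min_a y_a,\qquad d_{\rm tr}(x,y)=\|x-y\|.$$

For a split $S$ of the leaves, let $\chi_S$ be the indicator vector of the pairs that $S$ separates. A tree metric is the sum of the split vectors of its edges, weighted by their lengths. The pendant split vectors sum to $2\cdot\mathbf 1$, so pendant lengths are unconstrained in $\mathbb T$. These vectors span a subspace $L\subset\mathbb T$ of dimension $N-1$.

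A *topology* $\sigma$ is a set of pairwise compatible nontrivial splits. The trees with this topology form the cone
$$\mathcal P_\sigma=L+\sum_{S\in\sigma}\mathbb R_{>0}\,\chi_S .$$
Its span $W_\sigma$ has dimension $N-1+|\sigma|$. These cones form a fan (Speyer and Sturmfels, 2004), whose union with the metric $d_{\rm tr}$ is *palm tree space* $\mathcal P_N$. A topology is *binary* if $|\sigma|=N-3$ and *unresolved* otherwise. Binary trees form an open dense subset of $\mathcal P_N$. Densities refer to Lebesgue measure on the binary cones.

On $L$, the coordinate $\{i,j\}$ is the sum of the pendant lengths at $i$ and $j$. Three distinct $0/1$ vectors are never collinear, so for distinct pairs $a,a',a''$,
$$e_a-e_{a'}\ \text{ and }\ e_a-e_{a''}\ \text{ are linearly independent as functionals on }L.\tag{1}$$

### 2.2 Fréchet Means and Stickiness

All distributions below have finite second moment. For $X\sim\mu$ on $\mathcal P_N$, put
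$$F_\mu(t)=\tfrac12\,\mathbb E\|t-X\|^2\quad(t\in\mathbb T),\qquad M(\mu)=\operatorname*{arg\,min}_{t\in\mathcal P_N}F_\mu(t).$$
The function $F=F_\mu$ is convex on $\mathbb T$, and the points of $M(\mu)$ are the *tropical Fréchet means*. Given an independent sample $X_1,\dots,X_m$ with empirical measure $\mu_m$, write $F_m=F_{\mu_m}$. The points of $M(\mu_m)$ are the *sample means*.

The quantity $\sqrt{2F_\mu(t)}$ is the Wasserstein distance $\mathsf W_2(\mu,\delta_t)$. It is therefore $1$-Lipschitz in both $t$ and $\mu$, and every mean satisfies $\|t\|\le2\sqrt{2F_\mu(0)}$. It follows that $M(\mu)$ is nonempty and compact. It also follows that $M$ is *upper semicontinuous*: any neighborhood of $M(\mu)$ contains $M(\nu)$ for all $\nu$ close to $\mu$ in $\mathsf W_2$.

**Definition 1** (Huckemann et al., 2015; Lammers et al., 2023). A distribution $\mu$ *sticks* to a closed set $A$ if $M(\nu)\subset A$ for every $\nu$ in some $\mathsf W_2$-neighborhood of $\mu$.

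Since $\mu_m\to\mu$ almost surely in $\mathsf W_2$, the sample means then eventually lie in $A$.

**Definition 2.** A distribution on $\mathcal P_N$ is *diffuse* if it has a density and full support. It is *regular* if it has a density $f$ that is positive and continuous on the binary trees and satisfies $f(x)\le C_p(1+|x|)^{-p}$ for every $p$.

**Example 3.** Choose a binary topology uniformly and give its edges independent standard exponential lengths. In terms of internal lengths $\lambda_S$ and pendant lengths $p_i$, the density on $\mathcal P_N$ is proportional on each cone to
$$\exp\Big(-\sum_S\lambda_S-\sum_i\big(p_i-\min_jp_j\big)\Big).$$
This distribution is regular. For $N=4$, its BHV sample mean is almost surely a star tree for all large $m$ (Hotz et al., 2013).

### 2.3 Earlier Work

Limit theorems for BHV means are due to Hotz et al. (2013) and Barden, Le and Owen (2018). Mattingly, Miller and Tran (2023) treat stratified spaces with curvature bounded above. Lammers, Nye and Huckemann (2024) and Jaffe (2026) study inference in the presence of stickiness. These results use curvature bounds that the tropical metric does not satisfy.

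For tropical means in the ambient space $\mathbb T$, Ferry et al. (2025) describe the set of sample means and compute it exactly. Talbut, McCormack and Monod (2026) study its uniqueness. Closest to our geometric argument is the work of Davidson and Sullivant (2014) on Euclidean least-squares tree fitting near an unresolved tree.

## 3 Fréchet Means in Palm Tree Space

Positive constants $c,C$ may change from line to line. They may depend on $\mu$, $N$ and other fixed objects, but never on $m$.

### 3.1 The Balancing Condition

Near a tree $t$ of topology $\sigma$, palm tree space coincides with $t+C_\sigma$, where
$$C_\sigma=\bigcup_{\tau\supseteq\sigma}(W_\sigma+\mathcal P_\tau).$$
Let $V_\sigma$ be the span of $C_\sigma$. Define
$$\kappa(\sigma)=\frac14\sum_o r_o(r_o-3),$$
where $o$ runs over the internal vertices and $r_o$ is the degree of $o$. Thus $\kappa=0$ for binary topologies and $\kappa\ge1$ for all others.

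The first assertion below is a form of the balancing condition for tropical varieties (Maclagan and Sturmfels, 2015).

**Lemma 4.** *Every vector of $V_\sigma$ is a sum of vectors of $C_\sigma$. Consequently, for $\varepsilon\ge0$,*
$$g\cdot v\ge-\varepsilon|v|\ \text{ for all }v\in C_\sigma\quad\Longrightarrow\quad|\pi_{V_\sigma}g|\le C\varepsilon.\tag{2}$$
*Moreover, $\dim V_\sigma-\dim W_\sigma=2\kappa(\sigma)$.*

*Proof.* Let $B_1,\dots,B_r$ be the leaf sets of the branches at an internal vertex $o$. For a nonempty proper subset $I$ of $\{1,\dots,r\}$, let $\chi_I$ be the vector of the split that separates $\bigcup_{s\in I}B_s$ from the other leaves. As $o$ and $I$ vary, these are exactly the splits compatible with $\sigma$. Their vectors lie in $C_\sigma$ and span $V_\sigma$.

Two leaves in different branches are separated by $2\binom{r-2}{j-1}$ sets $I$ of size $j$. Hence
$$\sum_{|I|=j}\chi_I=\binom{r-2}{j-1}\sum_{|I|=1}\chi_I\ \in W_\sigma .$$
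So each $-\chi_I$ is a sum of vectors of $C_\sigma$, which proves the first assertion. Applying it to an orthonormal basis of $V_\sigma$ and its negatives gives (2).

For the dimension count we work in $\mathbb R^n$. Let $A_o$ be the span of the $\chi_I$ at $o$. The vector $\chi_{\{s\}}+\chi_{\{s'\}}-\chi_{\{s,s'\}}$ is twice the indicator of the pairs joining $B_s$ to $B_{s'}$, so $\dim A_o=\binom r2$. The $r$ vectors $\chi_{\{s\}}$ are independent and span a subspace $A_o^0\subset W_\sigma$.

Pick one leaf in each branch at $o$, and restrict vectors to pairs of these leaves. This restriction is injective on $A_o$. It sends $W_\sigma$, and every $A_{o'}$ with $o'\ne o$, into the image of $A_o^0$, because the corresponding splits separate at most one chosen leaf from the rest. Thus $V_\sigma/W_\sigma=\bigoplus_oA_o/A_o^0$, which has dimension $\sum_o\big(\binom{r_o}2-r_o\big)=2\kappa(\sigma)$. ∎

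### 3.2 The Fréchet Function

Put $h(y)=\frac12\|y\|^2$. Its subdifferential is
$$\partial h(y)=\|y\|\operatorname{conv}\{e_a-e_b:\ y_a=\max y,\ y_b=\min y\}.$$
For any such $\eta=e_a-e_b$ we have $\|y+v\|\ge|\eta\cdot(y+v)|$, and so
$$h(y+v)\ge h(y)+\|y\|\,\eta\cdot v+\tfrac12(\eta\cdot v)^2.\tag{3}$$
Let $\eta_t(x)$ be this vector for $y=t-x$, taking the lexicographically first choice if there are several. Put
$$\psi_t(x)=\|t-x\|\,\eta_t(x),\qquad G_m(t)=\sum_{i=1}^m\psi_t(X_i).$$
We say that $x$ is *tied at* $t$ if two coordinates of $t-x$ are equal.

**Lemma 5.** *Let $K\subset\mathbb T$ be bounded and let $a\ne b$. There is a nonempty bounded open set $O_{ab}$ of binary trees such that, for all $t\in K$ and $x\in O_{ab}$, the vector $t-x$ has its unique maximum at $a$, its unique minimum at $b$, and tropical norm at least $1$.*

*Proof.* Place the leaves at distinct points of a line, so that $b$ consists of the two endpoints and $a$ is the unique closest pair. Perturb this tree metric to a binary one, multiply it by a large constant, and take a small neighborhood. ∎

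**Proposition 6.** *Let $\mu$ be diffuse and let $t\in\mathbb T$.*

1. *$F$ is differentiable, $\nabla F(t)=\mathbb E\psi_t(X)$, and the covariance $\Sigma(t)$ of $\psi_t(X)$ is positive definite on $\mathbb T$.*
2. *There is $c>0$ such that $F(t+v)\ge F(t)+\nabla F(t)\cdot v+c|v|^2$ for all $v\in\mathbb T$.*
3. *If $t$ is a mean of topology $\sigma$, then $\nabla F(t)\perp V_\sigma$.*

*Moreover, every tree is the unique mean of some regular distribution.*

*Proof.* By (1), each variable $X_a-X_b$ with $a\neq b$ is atomless. So $X$ is almost surely not tied at $t$, and dominated convergence gives the gradient. Suppose that $v\cdot\psi_t(X)$ is almost surely constant. It has the sign of $v_a-v_b$ on $O_{ab}$ and the opposite sign on $O_{ba}$. Thus $v_a=v_b$ for all $a,b$, and $v=0$.

Statement 2 follows by integrating (3), since every $O_{ab}$ has positive probability. Statement 3 is (2) with $\varepsilon=0$.

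Finally, fix a tree $t$ and a regular density. Adding a continuous bump supported in $O_{ab}$ adds a positive multiple of $e_a-e_b$ to $\nabla F(t)$. These vectors positively span $\mathbb T$, so we can make $\nabla F(t)=0$ and then normalize. By statement 2, $t$ is then the unique mean. ∎

Statement 3 is the essential difference from BHV space. At a sticky BHV mean, the first-order conditions include strict inequalities. Here they are all equations.

By statement 2, $F$ has a unique minimizer $t_W$ on any subspace $W$. Convexity gives $\nabla F(t)\cdot(t-t_W)\ge F(t)-F(t_W)$, and therefore
$$|\pi_W\nabla F(t)|\ge c\,|t-t_W|\qquad(t\in W).\tag{4}$$

**Lemma 7.** *Let $\mu$ be diffuse and let $W\subset\mathbb T$ be a subspace of dimension $d$.*

1. *Almost surely, at every $t\in W$ at most $d$ of the $X_i$ are tied.*
2. *For all $t,t'\in W$,*
$$|\nabla F(t')-\nabla F(t)|\le C\,\big|\pi_W\big(\nabla F(t')-\nabla F(t)\big)\big|.$$

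*Proof.* A tie is an equation $\xi_i\cdot t=\xi_i\cdot X_i$ with $\xi_i$ of the form $e_a-e_b$. Any $d+1$ such functionals are dependent on $W$. So ties at $d+1$ observations force one of finitely many nontrivial linear relations among independent atomless variables. This has probability zero.

For statement 2, put $v=t'-t$ and let $R_v$ be the convex cone generated by $\{e_a-e_b:v_a>v_b\}$. Take $x$ tied at neither $t$ nor $t'$, and follow $\psi_{t+sv}(x)$ for $0\le s\le1$. Except at finitely many $s$, its derivative has the form $(v_a-v_b)(e_a-e_b)$, which lies in $R_v$. Its jumps also lie in $R_v$, because the maximum can pass only to a coordinate where $v$ is larger, and the minimum only to one where $v$ is smaller. Taking expectations gives $\nabla F(t')-\nabla F(t)\in R_v$.

Every nonzero $g\in R_v$ has $g\cdot v>0$, and hence $\pi_Wg\ne0$. There are only finitely many cones $R_v$, and they are closed. Compactness of their unit spheres gives $C$. ∎

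The last step is the sign-pattern argument used to bound scaled projections (Stewart, 1989).

**Proposition 8.** *If $\mu$ is regular, then $\nabla F$ is differentiable at every $t\in\mathbb T$. Its derivative is positive definite and has the form*
$$H(t)=\mathbb E\big[\eta_t(X)\eta_t(X)^\top\big]+\sum_{\{a,a'\}}w_{aa'}(t)\,(e_a-e_{a'})(e_a-e_{a'})^\top,\qquad w_{aa'}(t)\ge0.$$

*Proof.* Let $t'=t+\varepsilon u_\varepsilon$, where $\varepsilon\downarrow0$ and $u_\varepsilon\to u$. It suffices to show that $\varepsilon^{-1}\mathbb E[\psi_{t'}(X)-\psi_t(X)]\to H(t)u$. Write
$$\psi_{t'}(X)-\psi_t(X)=\big(\|t'-X\|-\|t-X\|\big)\eta_{t'}(X)+\|t-X\|\big(\eta_{t'}(X)-\eta_t(X)\big).$$
By bounded convergence, the first term contributes $\mathbb E[\eta_t\eta_t^\top]u$.

For the second term, consider the event that the maximum moves from $a$ to $a'$. Choose $\ell\in L$ with $\ell_{a'}-\ell_a=1$. Each binary cone is invariant under $L$, so its points can be written as $x=z+s\ell$, with $z$ in the cone and $(t-z)_a=(t-z)_{a'}$. Write Lebesgue measure as $dz\,ds$. Up to a null set, the event requires $0<s<\varepsilon(u_{\varepsilon,a'}-u_{\varepsilon,a})$.

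By (1), for almost every $z$ no third coordinate of $t-z$ equals these two. Substitute $s=\varepsilon s'$ and use dominated convergence, which the decay of $f$ permits. The expectation of $\varepsilon^{-1}\|t-X\|$ on the event tends to
$$w^+_{aa'}\,(u_{a'}-u_a)_+,\qquad w^+_{aa'}=\int\|t-z\|\,f(z)\,\mathbf 1\{a,a'\text{ maximize }t-z\}\,dz,$$
where the integral is summed over the binary cones. The weight is symmetric in $a,a'$. So the moves $a\to a'$ and $a'\to a$ together contribute $w^+_{aa'}(e_a-e_{a'})(e_a-e_{a'})^\top u$.

Moves of the minimum contribute terms of the same form. Positive definiteness follows from Lemma 5. ∎

### 3.3 Absence of Stickiness

**Theorem 9.** *If $\mu$ is diffuse, then the probability that all sample means are binary tends to one.*

*Proof.* Fix an unresolved topology $\sigma$, and write $W=W_\sigma$ and $V=V_\sigma$. A sample mean $\hat t\in\mathcal P_\sigma$ is a local minimizer, and hence a global minimizer, of the convex function $F_m$ on $W$. By the law of large numbers and convexity, the set of these minimizers converges almost surely to $t_W$.

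By Lemma 7(1), every subgradient of $mF_m$ at $\hat t$ is within $C(1+\max_i|X_i|)$ of $G_m(\hat t)$. This bound is $o_P(\sqrt m)$ because the second moment is finite. The directional derivatives of $F_m$ at $\hat t$ are nonnegative on $C_\sigma$. So (2) gives
$$\pi_VG_m(\hat t)=o_P(\sqrt m).$$

For $t$ in a bounded set, the coordinates of $\psi_t$ form a semialgebraic family of functions, and hence a VC class. This class has a square-integrable envelope, and $t\mapsto\psi_t$ is continuous in $L^2(\mu)$. The empirical process is therefore asymptotically equicontinuous in $t$ (van der Vaart, 1998, Chapter 19). Thus
$$G_m(\hat t)=m\nabla F(\hat t)+\sqrt m\,Z_m+o_P(\sqrt m),$$
where $Z_m=m^{-1/2}\big(G_m(t_W)-m\nabla F(t_W)\big)$. Consequently, whenever such a $\hat t$ exists, $\pi_VZ_m$ is within $o_P(1)$ of the deterministic set
$$\Gamma_m=\{-\sqrt m\,\pi_V\nabla F(t):t\in W\}.$$

By Lemma 7(2), the $\varepsilon$-neighborhood of $\Gamma_m$ in $V$ meets each fiber of $\pi_W$ in a set of diameter at most $C\varepsilon$. These fibers have dimension $2\kappa(\sigma)>0$. So a fixed nondegenerate Gaussian on $V$ gives the neighborhood mass at most $C\varepsilon^{2\kappa(\sigma)}$, uniformly in $m$.

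By Proposition 6, the law of $\pi_VZ_m$ converges to such a Gaussian in the Prokhorov metric. Letting $m\to\infty$ and then $\varepsilon\to0$ shows that $\mathbb P(M(\mu_m)\cap\mathcal P_\sigma\ne\emptyset)\to0$. There are finitely many $\sigma$. ∎

The next result needs no assumption of a density.

**Theorem 10.** *The distributions whose means are all binary form an open dense set in the $\mathsf W_2$ topology. Some distribution sticks to a closed set $A\subset\mathcal P_N$ if and only if $A$ has nonempty interior in $\mathcal P_N$.*

*Proof.* Openness follows from upper semicontinuity. Regular distributions are dense: approximate by finitely many atoms at binary trees, spread them into bumps, and add a small multiple of a regular density. By Theorem 9, each regular distribution is in turn a limit of empirical measures whose means are all binary.

If $t$ is an interior point of $A$, then $\delta_t$ sticks to $A$. Conversely, suppose that all distributions in a nonempty open set $\mathcal O$ have their means in $A$. By the first part, $\mathcal O$ contains a regular $\mu$ with a binary mean $t$. Let $\tau$ be its topology and put $W=W_\tau$. For small $\varepsilon>0$, the normalization of $\nu=\mu+\varepsilon\delta_t$ lies in $\mathcal O$ and has $t$ as its only mean.

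Take $t'\in W$ and a subgradient $g$ of $F_\nu$ at $t'$. As $t'\to t$ we have $\pi_Wg\to0$, because $\nabla F_\mu$ is continuous and $\partial h(t'-t)$ shrinks to $0$. Add atoms in the sets $O_{ab}$, of total mass $O(|\pi_Wg|)$, whose gradients at $t'$ sum to $-\pi_Wg$. Let $\nu'$ be the normalized result. Then $t'$ minimizes $F_{\nu'}$ on $W$.

For $t'$ close to $t$, we have $\nu'\in\mathcal O$, and upper semicontinuity gives $M(\nu')\subset\mathcal P_\tau\subset W$. Hence $t'\in M(\nu')\subset A$. So $A$ contains a neighborhood of $t$. ∎

### 3.4 The Probability of an Unresolved Mean

We now quantify Theorem 9. In the next two lemmas $\mu$ is regular and $K\subset\mathbb T$ is bounded.

**Lemma 11.** *Let $U$ be a neighborhood of $M(\mu)$. Outside an event whose probability is $O(m^{-p})$ for every $p$, we have $M(\mu_m)\subset U$ and*
$$mF_m(t+v)\ge mF_m(t)+g\cdot v+c_0m|v|^2\tag{5}$$
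*for all $t\in K$, $v\in\mathbb T$ and $g\in\partial(mF_m)(t)$. Here $c_0>0$ is a constant.*

*Proof.* An average of independent copies of a variable with all moments finite deviates from its expectation by a fixed amount with probability $O(m^{-p})$ for every $p$. By the Lipschitz property and the bound on means in Section 2.2, the inclusion holds once $F_m$ is close enough to $F$ on a suitable finite set. By (3), inequality (5) holds once each $O_{ab}$ contains a fixed positive fraction of the sample. ∎

**Lemma 12.** *The following hold uniformly for $t\in K$.*

1. *If $V$ is a fixed subspace of dimension $k$, then for all $y\in V$ and $r\ge1$,*
$$\mathbb P\big(|\pi_VG_m(t)-y|\le r\big)\le Cr^km^{-k/2}.$$
2. *Fix $R>0$. For large $m$, every Borel set $B\subset\mathbb T$ contained in the ball of radius $R\sqrt m$ about $m\nabla F(t)$ satisfies*
$$\mathbb P(G_m(t)\in B)\ge c\,m^{-(n-1)/2}\operatorname{vol}(B).$$

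*Proof.* We use the classical device of splitting off a uniform component. Choose a basis $\eta_1,\dots,\eta_{n-1}$ of $\mathbb T$ consisting of vectors $e_a-e_b$. On the corresponding set $O_{ab}$ we have $\psi_t(x)=(\eta_j\cdot t-\eta_j\cdot x)\eta_j$. So the law of $\psi_t(X)$ is a mixture in which, for each $j$, a component of fixed weight $\varepsilon>0$ is uniform on a segment of fixed length parallel to $\eta_j$.

Let $m_j$ count the observations drawn from component $j$. We can then write
$$G_m(t)=A+\sum_jU_j\eta_j,$$
where, given $A$ and the counts, the $U_j$ are independent and $U_j$ is a sum of $m_j$ independent centered uniform variables. All counts are at least $\varepsilon m/2$, except with exponentially small probability. In that case the local limit theorem for densities (Feller, 1971, Section XV.5) shows that the density of $U_j$ is at most $Cm^{-1/2}$ everywhere. For each fixed $R'$ and large $m$, it is at least $cm^{-1/2}$ on $[-R'\sqrt m,R'\sqrt m]$.

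For statement 1, select $k$ of the $\eta_j$ whose projections form a basis of $V$, and condition on everything except the corresponding $U_j$.

For statement 2, note that $A$ is a conditional expectation of $G_m(t)$. It therefore has mean $m\nabla F(t)$ and variance at most $Cm$. By Chebyshev's inequality it lies within $C\sqrt m$ of its mean with probability at least $1/2$. The lower bounds on the densities now apply. ∎

**Theorem 13.** *Let $\mu$ be regular.*

1. *For every topology $\sigma$,*
$$\mathbb P(\text{some sample mean has topology }\sigma)\le C\,m^{-\kappa(\sigma)}.$$
*In particular, an unresolved sample mean exists with probability at most $C/m$.*
2. *Suppose that $\mu$ has a unique mean and that it is unresolved. Then, for all large $m$, the sample mean is unique and unresolved with probability at least $c/m$.*

*Proof of statement 1.* Write $W=W_\sigma$ and $V=V_\sigma$, with dimensions $d$ and $k$. By Lemma 11, we need only consider sample means in a bounded set. Take a cubic lattice in $W$ with spacing $c/m$, so that every point of $W$ is within $1/m$ of a lattice point. Fix a lattice point $q$ within distance $1$ of the bounded set.

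Call $x$ *critical* if two coordinates of $q-x$ differ by at most $2/m$. Suppose $|t-q|\le1/m$. If $x$ is not critical, then $t-x$ and $q-x$ are ordered in the same way, and $|\psi_t(x)-\psi_q(x)|\le2/m$. Hence every subgradient of $mF_m$ at $t$ is within
$$\Omega=2+C\sum_{i=1}^m(1+|X_i|)\,\mathbf 1\{X_i\text{ is critical}\}$$
of $G=G_m(q)$. By (2), a sample mean in $\mathcal P_\sigma$ within $1/m$ of $q$ forces the event
$$E_q=\{|\pi_VG|\le C\Omega\}.$$

By (1), the critical points in each binary cone lie in a bounded number of slabs of width $O(1/m)$. The decay of $f$ gives
$$\mathbb E\big[(1+|X|)^p\,\mathbf 1\{X\text{ is critical}\}\big]\le C_p/m.$$
Expanding powers of the sum shows that each moment of $\Omega$ is bounded uniformly in $m$ and $q$.

Split the sample into halves, so that $G=G'+G''$ and $\Omega=2+\Omega'+\Omega''$. Put
$$Y'=1+\Omega'+m^{-1/2}|G'-\mathbb EG'|,$$
define $Y''$ likewise, and let $Y=\max(Y',Y'')$. By the Marcinkiewicz–Zygmund inequality, these variables also have uniformly bounded moments of every order.

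Let $R_q=1+\sqrt m\,|q-t_W|$. On $E_q$ we have $|\pi_VG|\le CY$, and (4) gives
$$cm|q-t_W|\le|\pi_V\mathbb EG|\le|\pi_VG|+|G-\mathbb EG|\le C\sqrt m\,Y.$$
Thus $E_q$ is contained in the union of $\{|\pi_VG|\le CY',\ R_q\le CY'\}$ and the analogous event for $Y''$. For the first event, condition on the first half of the sample and apply Lemma 12(1) to $G''$. Treat the second symmetrically. This yields
$$\mathbb P(E_q)\le Cm^{-k/2}\,\mathbb E\big[Y^k\,\mathbf 1\{CY\ge R_q\}\big]\le Cm^{-k/2}R_q^{-d-1}.$$
The sum of $R_q^{-d-1}$ over the lattice is at most $Cm^{d/2}$. Since $k-d=2\kappa(\sigma)$, statement 1 follows. ∎

For the lower bound, we construct configurations in which a few tied observations hold the mean on a stratum. Summing over the choices of these observations resembles the derivation of the law of regression quantiles by Koenker and Bassett (1978).

*Proof of statement 2.* Let $t$ be the mean and $\sigma_0$ its topology. Choose $\sigma\supseteq\sigma_0$ with one vertex of degree four and all other internal vertices of degree three. Write $W=W_\sigma$ and $V=V_\sigma$, with dimensions $d$ and $d+2$.

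*Step 1: local geometry.* Label the leaves so that $1,2,3,4$ lie in different branches at the vertex of degree four. Let $\chi_1,\chi_2,\chi_3$ be the split vectors that resolve it as $14|23$, $13|24$ and $12|34$, respectively. Then $C_\sigma$ is the union of the three half-spaces $W+\mathbb R_{\ge0}\chi_j$. Put
$$\xi_1=e_{12}-e_{13},\qquad \xi'=e_{24}-e_{34},\qquad\omega=\xi_1-\xi'.$$
We have $\omega\perp W$, and the products of $\omega$ with $\chi_1,\chi_2,\chi_3$ are $0,2,-2$. Since $\chi_1+\chi_2+\chi_3\in W$ and $\dim V/W=2$, there is $\gamma\in V\cap W^\perp$ whose products with them are $2,-1,-1$.

Choose $v_0\in W_{\sigma_0}+\mathcal P_\sigma$. Take $\rho>0$ so small that, within distance $2\rho$ of $v_0$, the cones $C_{\sigma_0}$ and $C_\sigma$ coincide and $W$ coincides with $W_{\sigma_0}+\mathcal P_\sigma$. For large $m$,
$$D_m=\{t'\in W:|\sqrt m\,(t'-t)-v_0|<\rho\}\subset\mathcal P_\sigma .$$

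*Step 2: the tied observations.* The vectors $e_{ij}-e_{ij'}$ span $\mathbb T$. Extend $\xi_1$ to a list $\xi_1,\dots,\xi_d$ of such vectors whose projections form a basis of $W$.

For $\xi_s=e_{ij}-e_{ij'}$, choose a fourth leaf $l$, with $l=4$ when $s=1$. Attach $j$ and $j'$ to the point $0$ of a line by pendant edges of length $2$. Place $i$ at the point $1$, and place the remaining leaves at $10,20,\dots$, with $l$ last. This is a binary tree. Its two smallest distances are at $ij,ij'$, and its two largest are at $lj,lj'$.

Multiply this tree by a large constant, and change the pendant length at $j$ by a bounded amount, to obtain $x_s$ with $\xi_s\cdot x_s=\xi_s\cdot t$. Let $O_s$ be a small neighborhood of $x_s$. For $x\in O_s$ and $t'$ near $t$, the two largest coordinates of $t'-x$ are $ij,ij'$, the two smallest are $lj,lj'$, and $\|t'-x\|\ge4$. Also $\omega\cdot x=0$ on $O_1$, because leaves $2$ and $3$ form a cherry there.

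Define $\tilde t\in W$ by the equations $\xi_s\cdot\tilde t=\xi_s\cdot X_s$ for $s\le d$. By (1), the law of $\xi_s\cdot X_s$ restricted to $\{X_s\in O_s\}$ has a density bounded below near $\xi_s\cdot t$. Hence
$$\mathbb P\big(X_s\in O_s\text{ for all }s\le d,\ \ \tilde t\in D_m\big)\ge c\,m^{-d/2}.\tag{6}$$

On this event, each $\tilde t-X_s$ attains its maximum twice. The vector $\tilde t-X_1$ also attains its minimum twice, because $\omega\cdot(\tilde t-X_1)=0$. Let $g_0$ be the sum of the centers of the $d$ subdifferentials $\partial h(\tilde t-X_s)$. It is bounded. With $g=g_0+\sum_{i>d}\psi_{\tilde t}(X_i)$, we obtain
$$g+\sum_{s=1}^d\alpha_s\xi_s+\beta\omega\in\partial(mF_m)(\tilde t)\qquad\text{whenever }|\alpha_s|,|\beta|\le1.\tag{7}$$

*Step 3: the remaining observations.* For small constants $r,\varepsilon>0$, let $E$ be the event in (6) together with the conditions
$$|\pi_Vg-\gamma|<r,\qquad|g-m\nabla F(t)|<\varepsilon\sqrt m .\tag{8}$$
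Since $\nabla F(t)\perp V_{\sigma_0}\supseteq V$, the set of vectors satisfying (8) has volume at least $c\,m^{(n-1-(d+2))/2}$. Given $X_1,\dots,X_d$, Proposition 8 shows that the expectation of $g$ is within $C\sqrt m$ of $m\nabla F(t)$. So Lemma 12(2) and (6) give
$$\mathbb P(E)\ge c\,m^{-d/2}\,m^{-(d+2)/2}=c\,m^{-d-1}.$$

On $E$, choose $\alpha_s=O(r)$ so that $g'=g+\sum_s\alpha_s\xi_s$ is orthogonal to $W$. For small $r$, the vectors $g'$, $g'+\omega$ and $g'-\omega$ are subgradients by (7). They are orthogonal to $W$ and have positive products with $\chi_1$, $\chi_2$ and $\chi_3$, respectively. Also by (7), the projection of the subdifferential onto $W$ contains a neighborhood of $0$. Hence $\tilde t$ is the unique minimizer of $F_m$ on $C_\sigma$.

Suppose in addition that the conclusions of Lemma 11 hold, with $U\cap\mathcal P_N\subset t+C_{\sigma_0}$. Any sample mean $\hat t$ then has $\hat t-\tilde t\in V_{\sigma_0}$. By (5) and (8),
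$$|\hat t-\tilde t|\le\frac{\varepsilon}{c_0\sqrt m}.$$
If $\varepsilon<c_0\rho$, this places $\hat t$ in $C_\sigma$. Therefore $\hat t=\tilde t$.

*Step 4: counting.* There is an event like $E$ for each of the $m(m-1)\cdots(m-d+1)$ ordered choices of $d$ observations. On each such event, the chosen observations are tied at the unique minimizer of $F_m$ on $W$. By Lemma 7(1), almost surely at most $d!$ of the events occur. Their union therefore has probability at least $c\,m^d\,m^{-d-1}=c/m$. Removing the exceptional event of Lemma 11 completes the proof. ∎

In Example 3, $F$ is strictly convex and invariant under permutations of the leaves. Its minimizer on $\mathbb T$ is therefore the star tree $0$, which is the unique mean. The probability of an unresolved sample mean is of exact order $1/m$, and the probability of a star tree is $O(m^{-N(N-3)/4})$.

## 4 Inferential Statistics in Palm Tree Space

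### 4.1 A Central Limit Theorem

Projections of Gaussian vectors onto cones are familiar limits in constrained estimation (Chernoff, 1954; Geyer, 1994), and our convergence argument is the standard one for convex criteria (Pollard, 1991). The new feature is that balancing makes the whole tangent cone available, and the limit charges only its cells of full dimension.

**Theorem 14.** *Let $\mu$ be regular, with a unique mean $t$ of any topology $\sigma$. Let $\hat t_m$ be measurably chosen sample means. Put $H=H(t)$ and let $Z\sim\mathcal N(0,\Sigma(t))$. Then*
$$\sqrt m\,(\hat t_m-t)\ \Longrightarrow\ \zeta=\operatorname*{arg\,min}_{v\in C_\sigma}\big\{Z\cdot v+\tfrac12\,v\cdot Hv\big\},$$
*and the minimizer is almost surely unique.*

*The law of $\zeta$ has a density on the union of the cells $W_\sigma+\mathcal P_\tau$, where $\tau$ runs over the binary refinements of $\sigma$. Each such cell has positive probability, equal to the limit of $\mathbb P(\hat t_m\in\mathcal P_\tau)$. If $t$ is binary, then $\zeta$ is a centered nondegenerate Gaussian vector in $W_\sigma$.*

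*Proof.* For $v\in V_\sigma$, write
$$m\big[F_m(t+v/\sqrt m)-F_m(t)\big]=m^{-1/2}G_m(t)\cdot v+\sum_{i=1}^mR_{m,i}(v),$$
where $R_{m,i}$ is the first-order remainder of $h$ at $t-X_i$. By Proposition 6, $m^{-1/2}\pi_{V_\sigma}G_m(t)\Rightarrow\pi_{V_\sigma}Z$.

By Proposition 8, the expectation of the sum of remainders tends to $\frac12v\cdot Hv$. Its variance is at most $m\,\mathbb ER_{m,1}(v)^2$. This tends to zero, because $\sqrt m\,R_{m,1}(v)$ tends to zero almost surely and is bounded by $C(1+|X_1|)$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). So the left side converges in law, uniformly on compact sets, to $Z\cdot v+\frac12v\cdot Hv$.

By Lemma 11, $\hat t_m-t\in C_\sigma$ with probability tending to one. Inequality (5) then gives
$$c_0m\,|\hat t_m-t|\le|\pi_{V_\sigma}G_m(t)|=O_P(\sqrt m).$$
The minimizers of the limit are the points of $C_\sigma$ nearest to $-H^{-1}Z$ in the inner product defined by $H$. Lebesgue-almost every point has a unique nearest point in a given closed set, so $\zeta$ is almost surely unique. Tightness, locally uniform convergence and uniqueness imply convergence of the minimizers (van der Vaart and Wellner, 1996, Theorem 3.2.2).

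Suppose that $\zeta\in W_\sigma+\mathcal P_\tau$. Near $\zeta$, the cone $C_\sigma$ coincides with $\zeta+C_\tau$. So (2) gives $Z+H\zeta\perp V_\tau$. If $\tau$ is unresolved, this puts $\pi_{V_\tau}Z$ in the proper subspace $\pi_{V_\tau}HW_\tau$ of $V_\tau$, an event of probability zero. If $\tau$ is binary, then
$$\zeta=-\big(\pi_{W_\tau}H|_{W_\tau}\big)^{-1}\pi_{W_\tau}Z,$$
and the right side is a nondegenerate Gaussian vector in $W_\tau$. This proves the existence of the density and the assertion for binary $t$.

Each binary cell is open in $C_\sigma$, and $\zeta$ lies in it whenever $-H^{-1}Z$ is close enough to a fixed point of the cell. So the cell has positive probability. Its relative boundary has probability zero, which gives the convergence of $\mathbb P(\hat t_m\in\mathcal P_\tau)$. ∎

### 4.2 Confidence Regions

The equations in Proposition 6(3) also give a score test that requires neither a Hessian nor a unique mean. For a tree $t$ of topology $\sigma$, let $\bar\psi(t)$ and $\hat\Sigma(t)$ be the average and the empirical covariance of the vectors $\pi_{V_\sigma}\psi_t(X_i)$. Put
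$$T_m(t)=m\,\bar\psi(t)\cdot\hat\Sigma(t)^{+}\bar\psi(t),\qquad k(t)=N-1+|\sigma|+2\kappa(\sigma),$$
where $^+$ denotes the pseudoinverse. Let $q_{k,1-\alpha}$ be the $(1-\alpha)$-quantile of the $\chi^2$ law with $k$ degrees of freedom.

**Corollary 15.** *Let $\mu$ be diffuse and $0<\alpha<1$. Each mean of $\mu$, binary or unresolved, belongs to the region*
$$\{t\in\mathcal P_N:\ T_m(t)\le q_{k(t),1-\alpha}\}$$
*with probability tending to exactly $1-\alpha$.*

*Proof.* At a mean $t$, Proposition 6 shows that the vectors $\pi_{V_\sigma}\psi_t(X_i)$ are centered and have nonsingular covariance on $V_\sigma$. By Lemma 4, $\dim V_\sigma=k(t)$. The classical central limit theorem and Slutsky's lemma show that $T_m(t)$ converges to the $\chi^2$ law with $k(t)$ degrees of freedom. ∎

The region may also contain other stationary points of $F$. Under the hypotheses of Theorem 14, it can be intersected with the ball of radius $m^{-1/2}\log m$ about $\hat t_m$ without changing its limiting coverage.

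## 5 Fréchet Means of Equidistant Trees

Much of tropical statistics is carried out in the subspace $\mathcal U_N\subset\mathcal P_N$ of ultrametrics, or equidistant rooted trees. In this section, distributions, their perturbations and their means are all restricted to $\mathcal U_N$.

The *ranked stratum* of $u\in\mathcal U_N$ is the set of vectors whose coordinates satisfy the same equalities and strict inequalities as those of $u$. It records the rooted topology and the order of the divergence times, including ties. These strata are the cones of the fine subdivision of Ardila and Klivans (2006).

### 5.1 Classification of Sticky Sets

**Theorem 16.** *Within $\mathcal U_N$, some distribution sticks to a closed set $A$ if and only if $A$ contains a nonempty relatively open subset of a ranked stratum. More precisely, every $u\in\mathcal U_N$ is the unique mean of a distribution $\mu_u$ such that all distributions on $\mathcal U_N$ near $\mu_u$ have all their means in the ranked stratum of $u$.*

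*Proof.* Fix $u$, and let $W\subset\mathbb T$ consist of the vectors that are constant on each level set of $u$. The ranked stratum of $u$ is open in $W$.

*Step 1: continuity of derivatives.* Let $I^+$ and $I^-$ be the sets of largest and smallest coordinates of $t-x$. The directional derivative of the Fréchet function is
$$F_\nu'(t;v)=\int\|t-x\|\Big(\max_{I^+}v-\min_{I^-}v\Big)\,d\nu(x).$$
For $t$ in the stratum, call $x$ *stable at* $t$ if $I^\pm$ are constant near $(t,x)$ in $W\times\mathcal U_N$. Every vector of $W$ is then constant on $I^+$ and on $I^-$.

Lebesgue-almost every $x\in\mathcal U_N$ is stable at $t$. Indeed, almost every $x$ is a binary rooted tree for which coordinates of $t-x$ agree only at pairs with the same most recent common ancestor in $x$. The order among such pairs depends only on the stratum of $t$.

Suppose that $\mu$-almost every $x$ is stable at $u$. Under optimal couplings, the sets $I^\pm$ for $(t,\nu)$ agree with those for $(u,\mu)$ with probability tending to one in the limit below. Uniform integrability therefore gives
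$$\sup_{|v|=1}|F_\nu'(t;v)-F_\mu'(u;v)|\to0\qquad\text{as }\nu\to\mu\text{ in }\mathsf W_2\text{ and }t\to u\text{ in }W.\tag{9}$$

*Step 2: a Markov chain on pairs.* For a bipartition $S$ of the leaves, let $B(S)$ consist of the pairs that minimize $u$ among those separated by $S$. For a pair $b$, the relation $u_{ij}<u_b$ partitions the leaves into classes. We have $b\in B(S)$ exactly when $S$ separates $b$ and splits none of these classes. A graph with at most two edges and no loops is bipartite, so any two pairs with the same value of $u$ lie in a common set $B(S)$.

From a pair $a$, choose $S$ uniformly among the bipartitions that do not separate $a$, and then choose $b$ uniformly in $B(S)$. Taking one side of $S$ to be the class of either leaf of $b$, we see that the step $a\to b$ is possible unless $a$ joins the same two classes as $b$.

This exception defines an equivalence relation on pairs. Each equivalence class is a bipartite graph on the leaves, so there are at least two classes. Hence the chain is irreducible. Let $\theta(a,S)>0$ be the stationary joint law of $a$ and $S$. Stationarity means that
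$$\sum_{a,S}\theta(a,S)\Big(v_a-\operatorname*{avg}_{b\in B(S)}v_b\Big)=0\qquad\text{for all }v.\tag{10}$$

*Step 3: a sticky distribution.* For each $(a,S)$, take a binary ultrametric with root split $S$ and unique smallest coordinate $a$. Let $x_{a,S}$ be a large multiple of it. Then $x_{a,S}$ is stable at $u$, with $I^+=\{a\}$ and $I^-=B(S)$. Let $\mu_u$ give it mass proportional to $\theta(a,S)/\|u-x_{a,S}\|$.

Average (3) over $b\in B(S)$ and integrate against $\mu_u$. The linear terms cancel by (10), and the quadratic terms are positive definite by irreducibility. So $u$ is the unique minimizer of $F_{\mu_u}$ on $\mathbb T$. Also by (10),
$$F_{\mu_u}'(u;v)=c\sum_{a,S}\theta(a,S)\Big(\operatorname*{avg}_{B(S)}v-\min_{B(S)}v\Big).$$
This vanishes only if $v$ is constant on every $B(S)$, which by Step 2 forces $v\in W$. Hence it is at least $c|v|$ for $v\perp W$.

For $\nu$ near $\mu_u$, every mean is near $u$. Write such a mean as $t+v$, with $t$ in the stratum and $v\perp W$. If $v\ne0$, then (9) and convexity give
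$$F_\nu(t+v)\ge F_\nu(t)+F_\nu'(t;v)>F_\nu(t),$$
a contradiction. This proves the second assertion and the sufficiency in the first.

*Step 4: necessity.* Suppose that all distributions in a nonempty open set $\mathcal O$ have their means in $A$. Choose $\mu\in\mathcal O$ with a density on $\mathcal U_N$, and let $u$ be one of its means.

Sending a vector to the largest ultrametric below it is monotone and commutes with adding constants. This map therefore does not increase $d_{\rm tr}$, and it fixes $\mathcal U_N$. So $u$ minimizes $F_\mu$ on all of $\mathbb T$, and $F_\mu'(u;\cdot)\ge0$.

Consider the measures $\nu_\lambda=\mu+\sum\lambda_{a,S}\,\delta_{x_{a,S}}$. Let $\lambda^0$ be a small positive multiple of the weights of $\mu_u$. For $\lambda$ near $\lambda^0$, the normalization of $\nu_\lambda$ lies in $\mathcal O$. For $t\in W$ near $u$, stability gives a vector $g(t,\lambda)\in W$ with
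$$F'_{\nu_\lambda}(t;w+v)=g(t,\lambda)\cdot w+F'_{\nu_\lambda}(t;v)\qquad(w\in W,\ v\perp W).$$
By Step 3 and (9), the last term is positive for $v\ne0$ when $(t,\lambda)$ is near $(u,\lambda^0)$. Also $g(t,\lambda^0)\to g(u,\lambda^0)=0$ as $t\to u$.

The map $\lambda\mapsto g(t,\lambda)$ is affine. Its linear part has columns $\|t-x_{a,S}\|\,\pi_W(e_a-e_b)$, where $b$ is any element of $B(S)$. These depend continuously on $t$ and span $W$ by irreducibility. So for every $t\in W$ near $u$, there is $\lambda$ near $\lambda^0$ with $g(t,\lambda)=0$. Then $t$ is a mean of the normalization of $\nu_\lambda$, and $t\in A$. ∎

For example, means can stick to the binary trees $((1,2),(3,4))$ whose two cherries have exactly the same height, although $\mathcal U_4$ is a manifold near them.

### 5.2 Comparison Between Tree Spaces

Table 1 compares the three settings. The BHV column follows from Hotz et al. (2013), already for four leaves.

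| | BHV | Equidistant, tropical | Palm |
|---|---|---|---|
| Some distribution sticks to the unresolved trees | Yes | Yes | No |
| Probability of an unresolved sample mean, given a positive density and finite variance | Can tend to $1$ | Can tend to $1$ | Tends to $0$; $O(1/m)$ if regular |

*Table 1: Stickiness in three tree spaces.*

## 6 Discussion

Palm tree space avoids the stickiness that motivated it, although its singularities are topologically those of BHV space. For diffuse distributions, the mean satisfies estimating equations at every tree, and classical $\chi^2$ inference applies. These conclusions depend on using the full space of tree metrics. They do not carry over to its equidistant subspace.

### Biological and Statistical Implications

A binary tropical mean is not by itself evidence that the population mean is binary. Under Theorem 14, an unresolved vertex appears in the sample mean as a random resolution with edges of length of order $m^{-1/2}$. Corollary 15 gives a calibrated way to assess unresolved candidates.

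When a strict molecular clock is imposed, the opposite caution applies. By Theorem 16, simultaneous divergences can persist in the mean even when they have probability zero in the data.

### Future Work

Our constants depend on $\mu$ and $N$. It would be useful to know how they behave as a distribution concentrates near $\mathcal U_N$, where the two regimes meet. We have shown that the total order $1/m$ is sharp, but not that the exponent $\kappa(\sigma)$ is sharp for each topology. Finally, means in $\mathcal P_N$ need not be unique, and computing them is a nonconvex problem that we have not addressed.
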